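\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ls}{l_{\rm s}}
\newcommand{\lc}{l_{\rm c}}
\newcommand{\cc}{c_{\rm c}}
\newcommand{\ceq}{c_{\rm eq}}
\newcommand{\rg}{r_{\rm g}}
\newcommand{\qs}{q_{\rm s}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf The Sharp Decay-Rate Limit for Neuron Growth Control\\ from One-Bit Length Samples at Nonresonant Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The length of a regrowing axon can be regulated through the supply of tubulin at the soma. Existing output-feedback designs for this task are local, and they read both the length and the tubulin flux at the growth cone continuously and exactly. We study the nonlinear moving-boundary model, with known positive parameters, under a much weaker sensor. Once per period $h$, it reports which of $m\ge2$ intervals chosen by the controller contains the length. For $m=2$ this is one bit. Let $s_j$ be the eigenvalues at the setpoint, and let $\kappa^*$ solve $\sum_j\max\{0,\re s_j+\kappa^*\}=(\ln m)/h$. For all but countably many $h$, we achieve every decay rate $0<\kappa<\kappa^*$ locally in the spatial $\mathcal H_1$-norm. The same rates are achieved from any prescribed bounded set of initial states with lengths bounded away from zero, after finitely many extra readings and an initial maneuver in which the sign of the concentration is not constrained. Conversely, no scheme with $m$ symbols per period achieves a positive rate above $\kappa^*$ on any open set of initial states, even if it encodes the full state. With exact length samples at the same periods, every rate is achieved locally.
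\end{abstract}

\section{INTRODUCTION}

A neuron whose axon has been damaged can signal again only if the axon regrows to its target. Treatments that act on the extracellular matrix have made such regrowth a therapeutic goal \cite{bradbury}. The material for growth is tubulin. It is produced in the soma, carried along the axon, and assembled into microtubules in the growth cone.

A continuum description of this supply chain appears in \cite{mclean}. The model of Diehl, Henningsson, Heyden and Perna \cite{diehl}, which we use, couples a parabolic PDE on the growing axon with two nonlinear ODEs for the cone concentration and the length.

Demir, Koga and Krstic initiated boundary control of this model \cite{dkk21}, building on backstepping for the Stefan problem \cite{stefan}. Their output-feedback paper \cite{dkk22} is our starting point. Its main theorem gives local exponential stability in the $\mathcal H_1$-norm for a linearized plant, with an observer driven by the length and by the tubulin flux at the cone. The journal treatment \cite{dkk24} is also local and uses continuous measurements. Input delay \cite{delay} and event-triggered actuation \cite{petc} have been handled locally by state feedback. These works leave open how little must be measured, and how fast the axon can be regulated with a given sensor.

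For finite-dimensional plants, such questions are answered by data-rate theorems \cite{tatikonda,nair}. The shifted eigenvalue sum that governs a prescribed decay rate is known from \cite{nairevans,colonius}, and entropy for linear infinite-dimensional systems is studied in \cite{hoock}. The classical optimal schemes encode the state or an estimate of it, whereas a threshold sensor sees only the present value of one output. The designs closest to ours in this respect are zooming quantizers \cite{brockett}, extended to linear infinite-dimensional plants in \cite{wakaiki}, and set-membership estimators with adaptive thresholds \cite{casini}.

This paper strengthens the output-feedback theorem of \cite{dkk22} as follows. The plant is the nonlinear one, the flux sensor is removed, and the length is sampled with as little as one bit per sample. Under a nonresonance condition on the period, every positive decay rate below an explicit number $\kappa^*$ is attained locally. Finitely many additional readings extend the region of attraction to any prescribed bounded set on which the length is bounded below, provided that the concentration may change sign during an initial maneuver. We also prove that no sensor and controller with the same bit rate can exceed $\kappa^*$. The main tool is an estimator showing that thresholds on the length lose no decay rate compared with an encoder of the whole state. All parameters are assumed known.

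Section \ref{sec:model} describes the model and its linearization. Section \ref{sec:est} constructs the estimator, and Section \ref{sec:ctrl} closes the loop. Section \ref{sec:opt} proves optimality. An example and conclusions follow in Sections \ref{sec:ex} and \ref{sec:con}.

\section{MODELING OF AXON GROWTH AND SENSING}
\label{sec:model}

Let $l(t)$ be the axon length, $c(x,t)$ the tubulin concentration on $0<x<l(t)$, and $\cc(t)$ the concentration in the cone. The plant is
\begin{align}
c_t&=Dc_{xx}-ac_x-gc,\label{p1}\\
c_x(0,t)&=-\qs(t),\label{p2}\\
c(l(t),t)&=\cc(t),\label{p3}\\
\lc\dot c_{\rm c}&=f(\cc)-Dc_x(l(t),t),\label{p4}\\
\dot l&=\rg(\cc-c_\infty),\label{p5}
\end{align}
where
\[
f(c)=(a-g\lc)c-(\rg c+\tilde r_{\rm g}\lc)(c-c_\infty).
\]
The constants $D,a,g,\lc,\rg,\tilde r_{\rm g},c_\infty$ and the setpoint $\ls$ are arbitrary positive numbers. An input is \emph{admissible} if every bounded time interval splits into finitely many pieces on which it is $C^\infty$ up to the endpoints. As in \cite{dkk22}, no sign constraint is imposed on $\qs$ or $c$.

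The steady profile $\ceq$ is the solution on $\R$ of $D\ceq''-a\ceq'-g\ceq=0$ with $\ceq(\ls)=c_\infty$ and $D\ceq'(\ls)=f(c_\infty)$. Put $U=-\qs-\ceq'(0)$ and
\[
\Phi(t)=\|c-\ceq\|_{H^1(0,l(t))}+|\cc-c_\infty|+|l-\ls|.
\]

Fix $h>0$ and an integer $m\ge2$. At each time $kh$ the controller selects $m-1$ thresholds, and the sensor reports which of the $m$ resulting intervals contains $l(kh)$.

To define the critical rate, let $\phi_s$ solve $D\phi''-a\phi'=(g+s)\phi$ with $\phi(0)=1$ and $\phi'(0)=0$. Set $s_0=\rg\ceq'(\ls)$ and
\begin{align}
\Delta(s)={}&(s-s_0)\big(D\phi_s'(\ls)-a\phi_s(\ls)\big)\notag\\
&+\big[(s+g)(\lc s+\rg c_\infty)+\tilde r_{\rm g}\lc s\big]\phi_s(\ls).\label{Delta}
\end{align}
Let $s_1,s_2,\dots$ be the zeros of $\Delta$, repeated by multiplicity. Define $\cI$ and $\kappa^*\in\R$ by
\begin{equation}\label{kstar}
\cI(\kappa)=\sum_{j\ge1}\max\{0,\re s_j+\kappa\},\quad \cI(\kappa^*)=\frac{\ln m}{h}.
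\end{equation}
By Lemma \ref{lem:modes} below, $\cI$ is finite, continuous and unbounded. It vanishes for very negative $\kappa$ and is strictly increasing where it is positive, so $\kappa^*$ is well defined.

\textbf{Control Design Task:} Using only the threshold readings, make $\Phi$ decay at any given rate $0<\kappa<\kappa^*$.

Below, $K$ denotes a constant that may change from line to line.

\subsection{Well-posedness}

We identify a state with $(v,l)\in\mathcal O=H^1(0,1)\times(0,\infty)$, where $v(\xi)=c(l\xi)$ and $\cc=v(1)$. For $R\ge1$ let
\[
\mathcal K_R=\{(v,l):\|v\|_{H^1}\le R,\ 1/R\le l\le R\}.
\]

\begin{lemma}\label{lem:wp}
(i) Each initial state and admissible input give a unique maximal solution with $v\in H^1(0,T;L^2)\cap L^2(0,T;H^2)$ and $0<l\in H^2(0,T)$ on compact intervals of existence. For a fixed input and $T$, the initial states whose solutions exist on $[0,T]$ form an open set, on which the state at time $T$ is a $C^1$ function.

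(ii) Let $\qs=0$. For each $R$ there is $T>0$ such that all solutions from $\mathcal K_R$ exist on $[0,T]$. They form a compact subset of $C([\tau,T];\mathcal O)$ for each $0<\tau<T$, and $l$ is real analytic on $(0,T)$.
\end{lemma}

\begin{proof}
We use the following result on $\dot{\mathsf v}+\mathsf A(\mathsf v)\mathsf v=\mathsf F(\mathsf v)$ in Banach spaces $\cY_1\subset\cY_0$ with dense embedding. Let $\mu\in(\frac12,1]$. Suppose that $(\mathsf A,\mathsf F)$ is locally Lipschitz from an open subset of $(\cY_0,\cY_1)_{\mu-1/2,2}$ to $\mathcal L(\cY_1,\cY_0)\times\cY_0$, and that each $\mathsf A(\mathsf v)$ has maximal $L^2$-regularity on bounded intervals. Then data near a given point have unique solutions on a common interval. These depend Lipschitz continuously on the data in the norm
$\|t^{1-\mu}\dot{\mathsf v}\|_{L^2(\cY_0)}+\|t^{1-\mu}\mathsf v\|_{L^2(\cY_1)}$
\cite[Thm.~2.1, Rem.~2.3]{kpw}. If $(\mathsf A,\mathsf F)$ is real analytic, the solutions are real analytic for $t>0$ \cite[Sec.~5.2]{ps}.

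In the variable $\xi$ the plant consists of \eqref{p5} and
\begin{align}
v_t&=Dl^{-2}v_{\xi\xi}+l^{-1}(\xi\dot l-a)v_\xi-gv,\label{scaled}\\
\lc\dot c_{\rm c}&=f(\cc)-Dl^{-1}v_\xi(1),\qquad v_\xi(0)=-l\qs.\notag
\end{align}
On an interval where $\qs$ is smooth, subtract $l\qs(t)\beta(\xi)$ from $v$, with $\beta$ smooth, $\beta'(0)=-1$, and $\beta=0$ near $1$. This makes the condition at $0$ homogeneous and adds a forcing term that is smooth in $(t,\cc,l)$. Time may be appended as a state. Take $\cY_0=L^2(0,1)\times\R^2$ and
\[
\cY_1=\{(v,\cc,l):v\in H^2,\ v'(0)=0,\ v(1)=\cc\}.
\]
Put the right side of \eqref{scaled} and the term containing $v_\xi(1)$ into $-\mathsf A$, and the rest into $\mathsf F$. By \eqref{p5}, both $\mathsf A$ and $\mathsf F$ depend on the state only through $(\cc,l)$, and analytically so for $l>0$.

Let $\varpi(\xi)=\exp\big(\frac lD\int_1^\xi(\eta\dot l-a)\,d\eta\big)$. The operator $\mathsf A$ is self-adjoint for the inner product on $\cY_0$ with weight $\mathsf M={\rm diag}(l\varpi,\lc,1)$. Its form is
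\begin{equation}\label{form}
\int_0^1\varpi\,\big(Dl^{-1}\varphi'^2+gl\varphi^2\big)\,d\xi
\end{equation}
on the triples $(\varphi,\varphi(1),\cdot)$ with $\varphi\in H^1$. Hence it has maximal regularity, and the trace space for $\mu=1$ is $H^1\times\R$. This gives existence and uniqueness.

The linearization along a solution is
\begin{equation}\label{var}
\dot Z+\mathsf A(t)Z=\mathsf B(t)Z,\quad \|\mathsf B(\cdot)\|_{\mathcal L(\cY_0)}\in L^2(0,T),
\end{equation}
because $\mathsf B$ acts only on the two scalar components of $Z$. Since $\mathsf A(t)$ is continuous, \eqref{var} also has maximal regularity. The implicit function theorem completes (i).

For (ii), take $\mu=3/4$. The set $\mathcal K_R$ is weakly compact in $H^1\times\R$, and thus compact in $(\cY_0,\cY_1)_{1/4,2}$. A finite cover gives a common $T$. The solution map is continuous from this compact set to $C([\tau,T];\mathcal O)$. Analyticity is the last part of the quoted result.
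\end{proof}

\subsection{Reference error system}

Near the setpoint we use coordinates that leave the soma end undeformed. Let $\psi$ be smooth on $[0,\ls]$, equal to $0$ near $0$ and to $1$ near $\ls$. Put $z=l-\ls$ and $J=1+\psi'z$, and fix $z_0\in(0,\ls)$ such that $J\ge\frac12$ for $|z|\le z_0$. Define $X=(w,p,z)$ by
\[
w(y,t)=(c-\ceq)(y+\psi(y)z,t),\qquad p=w(\ls,t).
\]
Then $w_y(0,t)=U$, $\cc=p+\ceq(l)$, and
\begin{align}
w_t&=DJ^{-1}(J^{-1}w_y)_y+J^{-1}(\psi\dot z-a)w_y-gw,\notag\\
\lc\dot p&=-Dw_y(\ls)+f(\cc)-(D+\lc\dot z)\ceq'(l),\label{err}\\
\dot z&=\rg(\cc-c_\infty).\notag
\end{align}
Let $H=L^2(0,\ls)\times\R^2$, with squared norm
\[
\int_0^{\ls}e^{a(\ls-y)/D}w^2\,dy+\lc p^2+z^2.
\]
Let $V=\{X:w\in H^1,\ w(\ls)=p\}$ carry the norm of $H^1\times\R^2$. For $|z|\le z_0$, the quantities $\Phi$ and $\|X\|_V$ are equivalent. The output is $CX=z$.

The operator
\[
\cA_0X=(Dw''-aw'-gw,\ -Dw'(\ls)/\lc,\ 0),
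\]
defined for $X\in V$ with $w\in H^2$ and $w'(0)=0$, is self-adjoint and nonpositive in $H$. It has compact resolvent and form domain $V$. The linear part $\cA$ of \eqref{err} is $\cA_0$ plus a $2\times2$ matrix acting on $(p,z)$, whose last row is $(\rg,s_0)$. The remaining terms are
\begin{equation}\label{N}
\cN(X)=\big((b_2w_y)_y+b_1w_y,\ n_1(p,z),\ n_2(p,z)\big).
\end{equation}
Here $n_1,n_2$ are smooth and $O(p^2+z^2)$, and
\[
b_2=D(J^{-2}-1),\quad b_1=DJ^{-3}J_y+J^{-1}(\psi\dot z-a)+a.
\]
Both $b_1$ and $b_2$ vanish at $p=z=0$, and $b_2$ vanishes near both ends of the interval. Write $S=e^{h\cA}$.

\begin{lemma}\label{lem:step}
For all sufficiently small $\delta>0$ the following hold, with $K$ independent of $\delta$.

(i) If $U$ is smooth and $\|X(0)\|_V+\|U\|_{C^1[0,h]}\le\delta$, the solution exists on $[0,h]$ and satisfies $\|X(t)\|_V\le K\delta$. It differs from the solution of the linearized system by at most $K\delta^2$ in $V$.

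(ii) Suppose two solutions have the same admissible input, of any size, and both have $V$-norm at most $\delta$ on $[0,h]$. Then their difference $Z$ satisfies
\[
\|Z(h)-SZ(0)\|_H\le K\delta\|Z(0)\|_H.
\]
\end{lemma}

\begin{proof}
Let $\mathbb E$ be the space of $X\in H^1(0,h;H)\cap L^2(0,h;V)$ with $w\in L^2(0,h;H^2)$. It embeds in $C([0,h];V)$. After lifting $U$ as in Lemma \ref{lem:wp}, maximal regularity gives, for the linearized system with forcing $F$,
\[
\|X\|_{\mathbb E}\le K\big(\|X(0)\|_V+\|U\|_{C^1}+\|F\|_{L^2(H)}\big).
\]
By \eqref{N}, for small $X,X'\in\mathbb E$,
\[
\|\cN(X)-\cN(X')\|_{L^2(H)}\le K(\|X\|_{\mathbb E}+\|X'\|_{\mathbb E})\|X-X'\|_{\mathbb E}.
\]
A contraction in a ball of radius $K\delta$ proves (i).

In (ii) the input cancels, so $\dot Z=\cA Z+F$ with $F=\cN(X)-\cN(X')$. Integrating the $b_2$ term by parts produces no boundary terms, and therefore $\|F\|_{V'}\le K\delta\|Z\|_V$. The energy estimate is
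\[
\|Z\|_{C(H)}+\|Z\|_{L^2(V)}\le K\big(\|Z(0)\|_H+\|F\|_{L^2(V')}\big).
\]
For small $\delta$ it gives $\|Z\|_{L^2(V)}\le K\|Z(0)\|_H$. Applying it again to $Z(t)-e^{t\cA}Z(0)$ proves (ii).
\end{proof}

\subsection{Modes of the linearized system}

\begin{lemma}\label{lem:modes}
The eigenvalues of $\cA$, with algebraic multiplicity, are the $s_j$, $j\ge1$. Each finite-dimensional spectral subsystem is controllable from $U$ and observable from $z$. As $\kappa\to\infty$,
\[
\cI(\kappa)=\frac{2\ls}{3\pi\sqrt D}\,\kappa^{3/2}+O(\kappa).
\]
Consequently, as $(\ln m)/h\to\infty$,
\begin{equation}\label{asym}
\kappa^*\sim\Big(\frac{3\pi\sqrt D\,\ln m}{2\ls h}\Big)^{2/3}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{err}, a linearized solution proportional to $e^{st}$ satisfies $Dw''-aw'=(g+s)w$ and
\begin{align*}
\rg w(\ls)&=(s-s_0)z,\\
\rg Dw'(\ls)&=\big[(f'(c_\infty)-\lc s)s-as_0-g\rg c_\infty\big]z.
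\end{align*}
Thus $z=0$ forces $X=0$, which is the Hautus test for observability.

The first component $\chi$ of an eigenvector of $\cA^*$ solves a second-order equation of the same form, with $\chi'(0)=0$. Integration by parts shows that the input enters this mode through a nonzero multiple of $\overline{\chi(0)}$. If $\chi(0)=0$, then $\chi$ and the second component vanish. The second row of the adjoint equation then says that $\rg/\lc$ times the third component is zero. This proves controllability.

The Wronskian $\phi_sw'-\phi_s'w$ equals $Ue^{ay/D}$. Evaluating it at $\ls$ gives $\Delta(s)z=-\rg De^{a\ls/D}U$. The transfer function is therefore a constant multiple of $1/\Delta$. By controllability and observability, its poles are the eigenvalues, with orders equal to their algebraic multiplicities.

The form of $-\cA_0$ agrees with a Dirichlet form on a subspace of codimension three. By the min--max principle, $-\cA_0$ has $(\ls/\pi)\sqrt{\kappa/D}+O(1)$ eigenvalues below $\kappa$. For large $\kappa$, each of $[\kappa-\sqrt\kappa,\kappa]$ and $[\kappa,\kappa+\sqrt\kappa]$ thus contains a spectral gap longer than $2\|\cA-\cA_0\|$. No eigenvalue of $-\cA_0-t(\cA-\cA_0)$, $0\le t\le1$, meets the vertical line through the middle of such a gap. Hence $\#\{j:\re s_j>-\kappa\}$ obeys the same asymptotic formula. Integrating in $\kappa$ finishes the proof.
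\end{proof}

\section{STATE ESTIMATION FROM THRESHOLD READINGS}
\label{sec:est}

This section begins with a condition on the sampling period. We then define a set-valued estimator for the slow modes and show that its uncertainty stays bounded.

Fix $\kappa>0$. Let $E$ be the real spectral subspace of $\cA$ for the eigenvalues with $\re s_j\ge-\kappa$. Let $\Pi$ be its spectral projection and $n=\dim E$.

\begin{assumption}[Nonresonance]\label{as}
If $s\ne s'$ are eigenvalues of $\cA|_E$, then $e^{(s-s')h}$ is not a root of unity.
\end{assumption}

Outside a countable set of periods, this holds for all $\kappa$ at once. It holds for every $h$ when the eigenvalues of $\cA|_E$ are real.

Now let $\kappa<\kappa^*$. Choose $\kappa'\in(\kappa,\kappa^*)$ such that all the other eigenvalues satisfy $\re s_j<-\kappa'$. Put $\lambda=e^{\kappa'h}$ and $A=\lambda S|_E$. All eigenvalues of $A$ lie outside the unit circle, and
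\begin{equation}\label{det}
|\det A|=e^{h\cI(\kappa')}<m.
\end{equation}
If $n=0$, no readings are needed and we set $P_k=\{0\}$ and $\bar x_k=0$. Suppose $n\ge1$. Give $E$ a Euclidean norm with $\|A^{-1}\|<1$ and closed unit ball $B$. Choose $\omega>0$ with $(1+\omega)B\subset\omega AB$, and put $b=2+\omega\|C|_E\|$. By \eqref{det}, we can fix $\bar W\ge4nmb$ so large that
\begin{equation}\label{beta}
\beta_0:=\frac1m+\frac{2nb}{\bar W}<\frac1{|\det A|}.
\end{equation}

The estimator is a sequence of compact convex sets $P_k\subset E$, starting from $P_0=B$. Step $k$ is as follows.
\begin{enumerate}
\item Let $Q_k=P_k+\omega B$, and let $W_k$ be the length of the interval $C(Q_k)$.
\item Choose $\theta_{k,1}<\dots<\theta_{k,m-1}$ so that the hyperplanes $Cx=\theta_{k,i}$ cut $Q_k$ into $m$ parts of equal volume. Set $\theta_{k,0}=-\infty$ and $\theta_{k,m}=\infty$.
\item Receive a symbol $i\in\{1,\dots,m\}$. If $W_k<\bar W$, set $P_k'=P_k$. Otherwise set
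\[
P_k'=\{x\in P_k:\theta_{k,i-1}-2\le Cx\le\theta_{k,i}+2\}.
\]
\item Let $\bar x_k$ be the centroid of $P_k'$, and put
\[
P_{k+1}=A(P_k'-\bar x_k)+B.
\]
\end{enumerate}
Measuring progress by volume is borrowed from cutting-plane methods \cite{newman}. The difficulty here is that the direction of the cut cannot be chosen, and a set of small volume may still be long.

\begin{theorem}\label{thm:est}
Let $0<\kappa<\kappa^*$ and let Assumption \ref{as} hold. There is $\bar K$ such that, for every symbol sequence, the estimator is well defined and $P_k\subset\bar KB$ for all $k$. Moreover, suppose that $x\in P_k$ and that $Cx$ lies within distance $2$ of the reported interval $[\theta_{k,i-1},\theta_{k,i}]$. Then
\begin{equation}\label{incl}
tA(x-\bar x_k)+d\in P_{k+1}\quad\text{for }t\in[0,1],\ d\in B.
\end{equation}
\end{theorem}

The next two subsections give the proof.

\subsection{Effect of a single reading}

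The body $Q_k$ contains the cones that join its largest section parallel to $\ker C$ to points where $C$ is minimal and maximal. Comparing volumes gives, for every interval $I$,
\begin{equation}\label{slab}
\vol\{x\in Q_k:Cx\in I\}\le\frac{n|I|}{W_k}\vol Q_k.
\end{equation}

Suppose $W_k\ge\bar W$. By \eqref{slab}, each of the $m$ intervals meets $C(Q_k)$ in length at least $W_k/(nm)$. The interval $C(P_k)$ is obtained from $C(Q_k)$ by removing less than $b$ at each end. Hence the reported interval meets $C(P_k)$ in length at least $\vartheta W_k$, where $\vartheta=1/(2nm)$.

As $x$ ranges over $P_k$, the intervals $(1-\vartheta)Cx+\vartheta C(P_k)$ range over all subintervals of $C(P_k)$ of relative length $\vartheta$. Thus $(1-\vartheta)x+\vartheta P_k\subset P_k'$ for some $x\in P_k$. Whether or not $W_k\ge\bar W$, we conclude that
\begin{equation}\label{copy}
P_k'\text{ contains a translate of }\vartheta P_k.
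\end{equation}
In particular, $P_k'$ has nonempty interior and the recursion is well defined. The set $P_k'-\bar x_k$ is convex and contains $0$. This proves \eqref{incl} and shows that $0\in P_k$ for all $k$.

If $W_k\ge\bar W$, then $P_k'+\omega B$ lies in the part of $Q_k$ where $\theta_{k,i-1}-b\le Cx\le\theta_{k,i}+b$. By \eqref{slab}, this part has volume at most $\beta_0\vol Q_k$. The choice of $\omega$ gives $Q_{k+1}\subset A(P_k'-\bar x_k+\omega B)$. Therefore
\begin{equation}\label{vol}
\frac{\vol Q_{k+1}}{\vol Q_k}\le
\begin{cases}\beta_0|\det A|,&W_k\ge\bar W,\\ |\det A|,&W_k<\bar W.\end{cases}
\end{equation}

\subsection{Boundedness of the estimation error}

We show that when $P_k$ is long, almost all of the next readings fall under the first case of \eqref{vol}.

By Assumption \ref{as}, for every $d\ge1$ the matrix $A^d$ has the same eigenvectors as $\cA|_E$. Lemma \ref{lem:modes} then shows that $(C,A^d)$ is observable. Since $A$ is invertible, $\max_j|CA^jx|$ is a norm on $E$ whenever $j$ runs over an $n$-term arithmetic progression.

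By \eqref{beta}, there is $\epsilon_0\in(0,1)$ with $|\det A|\beta_0^{1-\epsilon_0}<1$. Szemer\'edi's theorem \cite{szemeredi} provides $N$ such that every subset of $\{0,\dots,N-1\}$ with more than $\epsilon_0N$ elements contains an $n$-term progression. There are finitely many progressions in this range. Hence there is $\eta>0$ such that, for each $x\in E$,
\[
|CA^jx|\ge\eta|x|\quad\text{for at least }(1-\epsilon_0)N\text{ indices }j<N.
\]

Take for $x$ the vector of a longest chord of $P_k$. By \eqref{copy}, $P_{k+j}$ contains a translate of $\vartheta^jA^jP_k$. For the indices above we obtain $W_{k+j}\ge\vartheta^N\eta\diam P_k$.

Put $R_0=\bar W/(\vartheta^N\eta)$. If $\diam P_k\ge R_0$, then \eqref{vol} gives
\[
\vol Q_{k+N}\le\big(|\det A|\beta_0^{1-\epsilon_0}\big)^N\vol Q_k\le\vol Q_k.
\]
Otherwise, $\vol Q_{k+N}\le|\det A|^N(R_0+\omega)^n\vol B$. It follows that $\vol Q_k$ is bounded, uniformly in $k$ and in the symbols.

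Finally, $Q_k$ contains the convex hull of two balls of radius $\omega$ whose centers are $\diam P_k$ apart. So $\diam P_k\le K\vol Q_k$. Since $0\in P_k$, Theorem \ref{thm:est} follows.

\section{OBSERVER-BASED CONTROL FROM LENGTH SAMPLES}
\label{sec:ctrl}

We now combine the estimator with a deadbeat law for the slow modes. The main result is the following.

\begin{theorem}\label{thm:main}
Consider the nonlinear plant \eqref{p1}--\eqref{p5}. Let $\kappa>0$ and let Assumption \ref{as} hold. In each case below, the solution exists for all time with $l>0$.

(a) Let $\kappa<\kappa^*$. There are $\zeta,\rho_0>0$ with the following property. Let $\rho>0$ and $\varepsilon\ge0$ be known, with $\rho+\varepsilon\le\rho_0$. Suppose that $\Phi(0)\le\rho$ and that each reading classifies a number within $\varepsilon$ of $l(kh)$. Then the controller \eqref{c1}--\eqref{c3} gives
\begin{equation}\label{resa}
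\Phi(t)\le\zeta\big(\rho e^{-\kappa t}+\varepsilon\big),\qquad t\ge0.
\end{equation}

(b) Let $\kappa<\kappa^*$, $R\ge1$, and let the readings be error-free. For every sufficiently small $T_0>0$ there is a controller that takes finitely many one-bit length readings in $(0,T_0)$, and afterwards one $m$-valued reading at each time $T_0+kh$. For some $\zeta$, it gives
\[
\Phi(t)\le\zeta e^{-\kappa t},\qquad t\ge T_0,
\]
for all initial states in $\mathcal K_R$. No claim is made about the sign of $c$ on $[0,T_0]$.

(c) Suppose that the samples $l(kh)$ are exact. With no upper restriction on $\kappa$, the controller \eqref{c4} gives, for some $\zeta$,
\[
\Phi(t)+\|\hat X_{\lfloor t/h\rfloor}\|_V\le\zeta e^{-\kappa t}\big(\Phi(0)+\|\hat X_0\|_V\big)
\]
whenever $\Phi(0)+\|\hat X_0\|_V$ is sufficiently small.
\end{theorem}

Part (c) is an estimate of the type in \cite[Thm.~2]{dkk22}, obtained for the nonlinear plant, at any rate, from sampled length alone. Parts (a) and (b) also remove the need for exact samples.

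\subsection{Control law}

By controllability, the Gramian formula gives a linear map $\Gamma:E\to C^\infty[0,h]$ such that the input $\Gamma e$ steers the slow subsystem from $e$ to $0$ in time $h$. Let $\cB e\in V$ be the state at time $h$ of the linearized system with zero initial state and input $\Gamma e$. Then
\begin{equation}\label{dead}
\Pi\cB e=-Se.
\end{equation}
Write $X_k=X(kh)$, and suppose that $\Gamma e_k$ is applied on the $k$th period. For small $X_k$ and $e_k$, Lemma \ref{lem:step}(i) gives
\begin{equation}\label{disc}
\begin{gathered}
X_{k+1}=SX_k+\cB e_k+r_k,\\
\|r_k\|_V\le K(\|X_k\|_V+|e_k|)^2.
\end{gathered}
\end{equation}

For (a), define the zoom variable $\sigma_k=M(\rho\lambda^{-k}+\varepsilon)$, where $M\ge1$ is fixed below. Run the estimator of Section \ref{sec:est} together with
\begin{align}
&\text{thresholds at time }kh:\ \ \ls+CY_k+\sigma_k\theta_{k,i},\label{c1}\\
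&U(kh+\cdot)=\Gamma(\sigma_k\bar x_k),\label{c2}\\
&Y_{k+1}=SY_k+(I-\Pi)\cB(\sigma_k\bar x_k),\quad Y_0=0.\label{c3}
\end{align}
Here $\sigma_k\bar x_k$ estimates the slow modes and $Y_k$ estimates the others.

\subsection{Stability analysis}

The semigroup $e^{t\cA}$ is analytic, and $S$ maps $H$ boundedly into $V$. By the choice of $\kappa'$, there are $K_1$ and $\gamma<1$ such that
\[
\|S^j(I-\Pi)\|_{\mathcal L(V)}\le K_1(\gamma/\lambda)^j,\qquad j\ge0.
\]
Choose $M$, independently of $\rho$, so that $\Phi(0)\le\rho\le z_0$ implies $|\Pi X_0|\le M\rho$ and $K_1\|X_0\|_V\le M\rho/2$. Put $x_k=\Pi X_k/\sigma_k$ and $Z_k=(I-\Pi)X_k-Y_k$. We prove by induction that, if $\sigma_0$ is small enough,
\begin{equation}\label{ind}
x_k\in P_k,\qquad\|Z_k\|_V\le\sigma_k.
\end{equation}
This holds for $k=0$. Assume it up to the index $k$.

We have $\sigma_i\le\lambda^{j-i}\sigma_j$ for $i\le j$. Theorem \ref{thm:est} and \eqref{c3} therefore give $\|Y_j\|_V\le K\sigma_j$. For $j\le k$ it follows that $\|X_j\|_V\le K\sigma_j$. Hence the solution continues to time $(k+1)h$, and $\|r_j\|_V\le K_2\sigma_j^2$. These constants do not depend on $k,\rho,\varepsilon$.

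Since
\[
l(kh)-\ls-CY_k=\sigma_kCx_k+CZ_k,
\]
and $|CZ_k|+\varepsilon\le2\sigma_k$, the number $Cx_k$ lies within $2$ of the reported interval. By \eqref{dead} and \eqref{disc},
\[
x_{k+1}=\frac{\sigma_k}{\lambda\sigma_{k+1}}A(x_k-\bar x_k)+\frac{\Pi r_k}{\sigma_{k+1}}.
\]
The first coefficient is at most $1$. The last term has norm at most $K\sigma_0\le1$. Thus \eqref{incl} gives $x_{k+1}\in P_{k+1}$.

Next, $Z_{j+1}=SZ_j+(I-\Pi)r_j$. Summing this recursion,
\begin{align*}
\|Z_{k+1}\|_V&\le\frac{M\rho}{2\lambda^{k+1}}+K_1K_2\sigma_0\sum_{j=0}^k\Big(\frac\gamma\lambda\Big)^{k-j}\sigma_j\\
&\le\Big(\frac12+\frac{K_1K_2\lambda\sigma_0}{1-\gamma}\Big)\sigma_{k+1}.
\end{align*}
Since $\sigma_0\le M\rho_0$, a small $\rho_0$ closes the induction \eqref{ind}. Lemma \ref{lem:step}(i) now gives $\Phi(t)\le K\sigma_k$ on the $k$th period. This proves (a).

For (c), observability gives $L\in E$ such that $S-LC$ is nilpotent on $E$. Use
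\begin{equation}\label{c4}
\begin{aligned}
U(kh+\cdot)&=\Gamma\Pi\hat X_k,\\
\hat X_{k+1}&=(S+\cB\Pi)\hat X_k+L\big(l(kh)-\ls-C\hat X_k\big).
\end{aligned}
\end{equation}
The error $\tilde X_k=X_k-\hat X_k$ obeys $\tilde X_{k+1}=(S-LC)\tilde X_k+r_k$. Both $S-LC$ and $S+\cB\Pi$ are block triangular with respect to $E\oplus(I-\Pi)V$. Their blocks on $E$ are nilpotent, and their other diagonal block is the restriction of $S$. Hence the linear part of the recursion for $(\tilde X_k,\hat X_k)$ has spectral radius below $e^{-\kappa h}$. In an equivalent norm on $V\times V$, its operator norm is also below $e^{-\kappa h}$. On a small ball this margin absorbs the quadratic term $r_k$. Lemma \ref{lem:step}(i) covers the times between samples, and (c) follows.

\subsection{Extension to large initial states}

To prove (b), it suffices to reach $\Phi(T_0)<\rho_0$ and then apply (a) with $\rho=\rho_0$ and $\varepsilon=0$. Let $T_0=3\tau$, where $4\tau$ is at most the time in Lemma \ref{lem:wp}(ii). Apply $\qs=0$ on $[0,2\tau]$. The possible states at time $2\tau$ form a compact set $\Sigma\subset\mathcal O$.

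\subsubsection{The length determines the state}
Suppose that two solutions of \eqref{p1} and \eqref{p3}--\eqref{p5} have the same length on an open time interval. Then they have the same $\cc$ and the same $c_x(l(t),t)$. Their difference, extended by zero to $x>l(t)$, solves \eqref{p1} in the sense of distributions on $x>0$. Such a solution is analytic in $x$, so it vanishes.

\subsubsection{Each state of $\Sigma$ can be steered to the setpoint}
We follow the flatness method of \cite{dunbar,mrr}. Let $l$ be the length of a solution from $\mathcal K_R$ with zero input on $[0,4\tau]$. Let $0\le\chi\le1$ be a Gevrey function of order $3/2$, equal to $1$ for $t\le2\tau$ and to $0$ near $3\tau$. On $I=[\tau,3\tau]$ put $l^*=\chi l+(1-\chi)\ls$. This function is positive, and it is Gevrey of order $3/2$ because $l$ is analytic. Define
\begin{gather*}
v_0=c_\infty+\dot l^*/\rg,\qquad Dv_1=f(v_0)-\lc\dot v_0,\\
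Dv_{j+2}=\dot v_j+gv_j+(a-\dot l^*)v_{j+1},\\
c^*(x,t)=\sum_{j\ge0}v_j(t)\frac{(x-l^*(t))^j}{j!}.
\end{gather*}

To check convergence, use the submultiplicative norms
\[
|\varphi|_\varrho=\sum_{i\ge0}\varrho^i(i!)^{-3/2}\sup_I|\varphi^{(i)}|.
\]
For some $\varrho_0>0$, the functions $v_0,v_1,\dot l^*$ have finite $\varrho_0$-norm. Maximizing $(i+1)^{3/2}(\varrho'/\varrho)^i$ over $i$ gives
\[
|\dot\varphi|_{\varrho'}\le K(\varrho-\varrho')^{-3/2}|\varphi|_\varrho,\quad \varrho_0/2\le\varrho'<\varrho\le\varrho_0.
\]
Each $v_j$ is a sum of at most $3^j$ terms. Each term arises from $v_0$ or $v_1$ by at most $j$ multiplications by fixed functions and at most $j/2$ differentiations. Reducing the radius by $\varrho_0/j$ at each differentiation yields $|v_j|_{\varrho_0/2}\le K^{j+1}j^{3j/4}$. Hence the series and all its derivatives converge locally uniformly on $\R\times I$.

By construction, $(c^*,l^*)$ satisfies \eqref{p1} and \eqref{p3}--\eqref{p5}. By step 1, it agrees with the given solution on $[\tau,2\tau]$. Near $3\tau$ it equals $(\ceq,\ls)$. The smooth input $\qs=-c_x^*(0,\cdot)$ on $[2\tau,3\tau]$ therefore does the steering.

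By Lemma \ref{lem:wp}(i), the same input brings a neighborhood of this state into $\{\Phi<\rho_0\}$. Finitely many such neighborhoods cover $\Sigma$. Choose $\eta_0>0$ so that every subset of $\Sigma$ of diameter at most $\eta_0$ lies in one of them.

\subsubsection{Finitely many readings select the input}
Let $(t_j,\theta_j)$ be a dense sequence in $(\tau,2\tau)\times(0,\infty)$ with distinct $t_j$. The $j$th reading asks whether $l(t_j)>\theta_j$. We claim that, for some $N_0$, any two solutions with the same answers for $j\le N_0$ are within $\eta_0$ at time $2\tau$.

Otherwise, compactness gives a convergent sequence of pairs that agree on more and more readings, and whose two limits differ at time $2\tau$. By step 1, the limiting lengths differ somewhere in $(\tau,2\tau)$. Then some $(t_j,\theta_j)$ lies strictly between their graphs. This reading separates all late pairs of the sequence, a contradiction.

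Each pattern of $N_0$ answers thus selects one steering input that works for every state consistent with it. This completes the proof of Theorem \ref{thm:main}.

\section{OPTIMALITY OF THE DECAY RATE}
\label{sec:opt}

An \emph{$m$-symbol scheme} is a family of admissible inputs with two properties. It has finitely many restrictions to some interval $[0,T_0)$, and each input history on $[0,T_0+kh)$ has at most $m$ continuations over the next period. The rule that selects among the inputs is arbitrary and may use the full state. The controllers of Theorem \ref{thm:main}(a) and (b) are such schemes.

\begin{theorem}\label{thm:opt}
Let $h>0$ be arbitrary, and let $\kappa\ge0$ satisfy $\kappa>\kappa^*$. For every $m$-symbol scheme, the set of initial states whose solution is global and satisfies $e^{\kappa t}\Phi(t)\to0$ has empty interior in $\mathcal O$.
\end{theorem}

Thus, for nonresonant $h$ and $\kappa^*>0$, the supremum of the achievable rates is exactly $\kappa^*$. If $\kappa^*<0$, no scheme gives convergence from an open set. Large inputs and long excursions are allowed in Theorem \ref{thm:opt}. Its proof adapts the volume count of \cite{nair,colonius} near the setpoint, and then carries the conclusion back to time zero.

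\subsection{Volume growth near the setpoint}

Define $E,\Pi,n$ from $\kappa$ as in Section \ref{sec:est}. Now $n\ge1$ and
\[
|\det S|_E|\,e^{n\kappa h}=e^{h\cI(\kappa)}>m.
\]
The spectral gap gives numbers $\alpha>\alpha'>0$, a Euclidean norm on $E$ with $|Se|\ge\alpha|e|$, and an equivalent norm on $(I-\Pi)H$ with $\|SY\|\le\alpha'\|Y\|$. Define the cone
\[
\mathcal C=\{Z\in H:\|(I-\Pi)Z\|\le|\Pi Z|\}.
\]
In the situation of Lemma \ref{lem:step}(ii), with $\delta$ small, $Z(0)\in\mathcal C$ implies
\begin{equation}\label{cone}
Z(h)\in\mathcal C,\qquad|\Pi Z(h)|\ge(1-K_3\delta)|S\Pi Z(0)|
\end{equation}
for a constant $K_3$. Fix such a $\delta<\min\{z_0,1/K_3\}$ with
\begin{equation}\label{delta}
(1-K_3\delta)^ne^{h\cI(\kappa)}>m.
\end{equation}

Fix an input history up to a time $T=T_0+jh$. Let $\mathcal G$ be the set of states $X(T)$ for which some continuation in the scheme gives
\begin{equation}\label{good}
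\|X(T+t)\|_V\le\delta e^{-\kappa t},\qquad t\ge0.
\end{equation}
We may enlarge the scheme to contain every input all of whose finite histories occur in it. By K\"onig's lemma, a state then belongs to $\mathcal G$ exactly when, for each $k$, one of finitely many continuations gives \eqref{good} for $t\le kh$. By Lemma \ref{lem:wp}(i), $\mathcal G$ is a Borel set.

\begin{lemma}\label{lem:null}
If $\Omega\subset\mathcal G$ and $\Omega-\Omega\subset\mathcal C$, then $\Pi\Omega$ has Lebesgue measure zero in $E$.
\end{lemma}

\begin{proof}
Assign a successful continuation to each point of $\Omega$. Split $\Omega$ into at most $m^k$ classes according to the first $k$ periods of this continuation. Within a class, \eqref{cone} applies at each of the $k$ steps. It shows that the map
\[
\Pi X(T+(i+1)h)\mapsto S\Pi X(T+ih)
\]
is well defined, with Lipschitz constant at most $(1-K_3\delta)^{-1}$. So the outer measure of the projected class grows at each step by a factor of at least $(1-K_3\delta)^n|\det S|_E|$. After $k$ steps, by \eqref{good}, it lies in a ball of radius $Ke^{-\kappa kh}$. The outer measure of $\Pi\Omega$ is therefore at most
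\[
Km^k\big((1-K_3\delta)^ne^{h\cI(\kappa)}\big)^{-k}.
\]
This tends to zero by \eqref{delta}.
\end{proof}

\subsection{Analysis of the transient}

For the fixed history, let $\Psi$ map an initial state to $X(T)$. It is defined on the open set where the solution exists on $[0,T]$ and $|l(T)-\ls|<z_0$.

\begin{lemma}\label{lem:dense}
The map $\Psi$ is $C^1$ with values in $H$, and its derivative has dense range at every point.
\end{lemma}

\begin{proof}
The change of variables $(v,l)\mapsto X$ is $C^1$ from $H^1\times\R$ to $H$. Its derivative is triangular and extends to an isomorphism $\cY_0\to H$. By Lemma \ref{lem:wp}(i), it remains to show that the evolution operator of \eqref{var} has dense range in $\cY_0$. This operator is bounded on $\cY_0$ by the energy estimate. A composition of bounded operators with dense range has dense range, so we may assume that the input is smooth.

We use the Dirichlet quotient argument of \cite{bardos}. Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm with weight $\mathsf M(t)$. The pairing $\langle Z,Y\rangle$ is constant if $Z$ solves \eqref{var} and
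\[
-\dot Y+\mathsf AY=\tilde{\mathsf B}Y,\qquad \tilde{\mathsf B}=\mathsf M^{-1}(\dot{\mathsf M}+\mathsf B^*\mathsf M).
\]
It suffices to prove that $Y(T)\ne0$ implies $Y(0)\ne0$.

The weak solution $Y$ is continuous in $\cY_0$, so it is nonzero just before $T$. It is a strong solution on compact subintervals of $[0,T)$. Reverse time, denote the new derivative by a prime, and put $\Lambda=\langle\mathsf AY,Y\rangle/|Y|^2\ge0$. Since $l\in H^2(0,T)$, one function $\nu\in L^2(0,T)$ bounds $\|\tilde{\mathsf B}\|$ and the logarithmic time derivatives of the coefficients in $\mathsf M$ and in \eqref{form}. As long as $Y\ne0$,
\begin{align*}
\Lambda'&\le\frac{-2|\mathsf AY-\Lambda Y|^2+2\langle\mathsf AY-\Lambda Y,\tilde{\mathsf B}Y\rangle}{|Y|^2}+2\nu\Lambda\\
&\le\tfrac12\nu^2+2\nu\Lambda.
\end{align*}
By Gronwall's inequality, started just before $T$, the quotient $\Lambda$ stays bounded. Since $(\ln|Y|^2)'\ge-2\Lambda-3\nu$, the solution $Y$ cannot reach zero.
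\end{proof}

We can now prove Theorem \ref{thm:opt}. Let $(\mathsf e_i)$ be an orthonormal basis of $H^1(0,1)\times\R$. Let $\mathbb P$ be the law of $\sum_i2^{-i}\mathsf g_i\mathsf e_i$, where the $\mathsf g_i$ are independent standard Gaussian variables. Every nonempty open set has positive $\mathbb P$-measure.

Fix a point of $\Psi^{-1}(\mathcal G)$, and let $\Psi'$ be the derivative there. By Lemma \ref{lem:dense}, a basis of $E$ can be approximated by images under $\Psi'$ of finite combinations of the $\mathsf e_i$. These combinations span an $n$-dimensional space $E'$ on which $\Pi\Psi'$ is injective and
\[
\|(I-\Pi)\Psi'e\|\le\tfrac12|\Pi\Psi'e|.
\]

Take a small ball around the point and slice it by translates of $E'$. Since $\Psi$ is $C^1$, the map $\Pi\Psi$ is bi-Lipschitz on each slice, and the images under $\Psi$ of two points of a slice differ by an element of $\mathcal C$. By Lemma \ref{lem:null}, $\Psi^{-1}(\mathcal G)$ meets each slice in a null set. By Fubini's theorem, it meets the ball in a $\mathbb P$-null set. Countably many such balls cover $\Psi^{-1}(\mathcal G)$, so this set is $\mathbb P$-null.

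If $e^{\kappa t}\Phi(t)\to0$, then \eqref{good} holds for some finite input history. There are only countably many histories. The set in Theorem \ref{thm:opt} is therefore contained in a $\mathbb P$-null set, and its interior is empty.

\section{NUMERICAL EXAMPLE}
\label{sec:ex}

The following approximate evaluation of \eqref{kstar} is only an illustration. We use the constants in Table I of \cite{dkk22}, in SI units, with $\ls=12\,\mu$m. For $|s|\ll D/\ls^2\approx7\times10^4$, we have $\phi_s(\ls)\approx1$ and $D\phi_s'(\ls)\approx(g+s)\ls$. Then \eqref{Delta} becomes
\[
\Delta(s)\approx1.6\times10^{-5}s^2+4.14\times10^{-7}s+1.06\times10^{-13}.
\]
The two slow eigenvalues are real, with $s_1\approx-2.6\times10^{-7}\,{\rm s}^{-1}$ and $s_2\approx-0.026\,{\rm s}^{-1}$. The open-loop time constant is about $45$ days. One bit per minute gives $\kappa^*\approx0.0116\,{\rm s}^{-1}$, a time constant of about $87$ seconds. One bit every ten seconds gives $\kappa^*\approx0.048\,{\rm s}^{-1}$, and both modes then contribute to $\cI$.

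\section{CONCLUSIONS}
\label{sec:con}

For the nonlinear axon growth model with known parameters and a nonresonant sampling period, threshold readings of the length achieve locally every positive decay rate below $\kappa^*$. Finitely many extra readings extend this to each set $\mathcal K_R$. No scheme with the same bit rate exceeds $\kappa^*$ on an open set, so a flux sensor would not improve the limiting rate. By \eqref{asym}, this rate grows as the two-thirds power of the bit rate.

The endpoint $\kappa=\kappa^*$ and achievability at resonant periods are not settled here. The number of initial readings in Theorem \ref{thm:main}(b) comes from compactness and is not estimated. A steering maneuver that keeps the concentration nonnegative would be needed for biological use far from the setpoint.

\end{document}
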